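# One Bit per Subformula: A Short Proof that Recursive Temporal GNNs Express Guarded Fixpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alsmann, Noori and Lange showed that recursive temporal graph neural networks (recTGNNs) express every guarded formula of the product logic $\mu\mathrm{TL}_f\times\mathrm{K}^{\#}$. Their proof passes through vectorial fixpoint systems, two normal forms and a two-phase network with a doubled state. We give a direct, self-contained proof. Every node stores one bit per subformula and overwrites these bits once per time step, in order of the number of yesterday operators above the subformula. In this order, variables, fixpoint operators and yesterday all become the same instruction: copy a bit. Correctness is a single loop invariant, and the convergence of approximants follows from the same order.

**Keywords**

temporal graph neural networks, expressive power, temporal logic, guarded fixpoints

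## 1. Introduction

A recTGNN reads a sequence of graphs by running one message-passing network on each of them and feeding the result into the next run. Which properties can such a network recognise? Sälzer et al. [1] gave a first answer in terms of products of past-time temporal logic with modal logics. Alsmann et al. [2, Theorem 2] strengthened it to the guarded formulas of $\mu\mathrm{TL}_f\times\mathrm{K}^{\#}$, which combines recursion over time with counting over neighbourhoods. Most of their argument is spent on bringing the formula into a shape that the network can evaluate.

We prove this theorem, including its statement about approximants, directly on the syntax tree of the given formula. Fixpoints may be nested and their bodies need not be monotone. The proof occupies Section 4.1 and relies on no external result. The second lower bound of [2], for graph state space models (GSSMs), already has a direct proof. We spell it out in Section 4.2 for completeness only.

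Several ingredients are known. Assigning one neuron to each subformula goes back to Barceló et al. [3], and the neuron for counting inequalities is that of Nunn et al. [4]. Havelund and Roşu [5] evaluate past-time formulas using an array of previous and an array of current truth values. Gunadi and Tiu [6] extend this to guarded recursive definitions, and the networks of [1, 2] keep such arrays too. Reading a delayed value before it is overwritten is a standard scheduling rule in compilers for synchronous languages, cf. [7]. Uniqueness of guarded fixpoints on acyclic structures is also known, cf. [8], and our argument for it ends with the usual contraction reasoning. Our contribution is an explicit order on subformulas that provides such a schedule for arbitrarily nested fixpoints and also proves the contraction property.

## 2. Models

**Temporal graphs.** A *temporal graph* of length $n$ is a sequence $TG=G_1\cdots G_n$ of finite graphs $G_t=(V,E_t,c_t)$ with colourings $c_t:V\to\{0,1\}^k$. We write $N_t(v)$ for the set of neighbours of $v$ in $G_t$.

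**Networks.** A *message-passing network* (MPNN) is a sequence of layers. Each layer relabels all nodes simultaneously, by applying a feed-forward network (FNN) to a node's label and the sum of its neighbours' labels. We only need layers of the form

$$\boldsymbol{x}(v)\ :=\ \sigma\Big(C\,\boldsymbol{x}(v)+D\sum_{u\in N_t(v)}\boldsymbol{x}(u)+\boldsymbol{b}\Big),\tag{1}$$

where $C,D,\boldsymbol{b}$ have integer entries and $\sigma(y)=\max(0,\min(1,y))$ is the truncated ReLU.

A *recTGNN* consists of an MPNN $M$ and an output FNN $\mathrm{out}$. Starting from $\boldsymbol{z}_v(0)=\boldsymbol{0}$, it computes

$$\boldsymbol{z}_v(t)=M\big(V,E_t,[u\mapsto(c_t(u),\boldsymbol{z}_u(t-1))],v\big),$$

and it accepts $(TG,v)$ if $\mathrm{out}(\boldsymbol{z}_v(n))=1$.

## 3. Logics

**Syntax.** Formulas of $\mu\mathrm{TL}_f\times\mathrm{K}^{\#}$ are built from colours $c$ and variables $X$ by

$$\varphi\ ::=\ c\ \mid\ X\ \mid\ \mathtt{Y}\varphi\ \mid\ \mathtt{rec}X.\varphi\ \mid\ \textstyle\sum_j a_j\mathbf{1}_{\varphi_j}+\sum_l b_l\,\#\psi_l\le d,$$

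with $a_j,b_l,d\in\mathbb{Z}$. The remaining operators of [2] are special cases:

$$\begin{aligned}
\neg\varphi&:=(\mathbf{1}_\varphi\le0), & \varphi\wedge\psi&:=(-\mathbf{1}_\varphi-\mathbf{1}_\psi\le-2), & \hat{\mathtt{Y}}\varphi&:=\neg\mathtt{Y}\neg\varphi,\\
\Diamond\varphi&:=(-\#\varphi\le-1), & \varphi\vee\psi&:=(-\mathbf{1}_\varphi-\mathbf{1}_\psi\le-1).
\end{aligned}$$

A formula is *guarded* if, in its syntax tree, a $\mathtt{Y}$ lies between each bound occurrence of a variable and its binder. It is *closed* if it has no free variables. As usual, we name variables so that none is bound twice, or is both bound and free.

**Semantics.** Fix $TG$ and an environment $\rho$ mapping variables to subsets of $V\times\{1,\dots,n\}$. A formula $\varphi$ denotes such a subset $[\![\varphi]\!]_\rho$. We identify it with its indicator function, so that $[\![\varphi]\!]_\rho(v,0)=0$.

- A colour $c$ holds at $(v,t)$ if $v$ has colour $c$ in $G_t$, and $[\![X]\!]_\rho=\rho(X)$.
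- $[\![\mathtt{Y}\varphi]\!]_\rho(v,t)=[\![\varphi]\!]_\rho(v,t-1)$.
- An inequality is evaluated at $(v,t)$ with $\mathbf{1}_\varphi=[\![\varphi]\!]_\rho(v,t)$ and $\#\psi=\sum_{u\in N_t(v)}[\![\psi]\!]_\rho(u,t)$.
- $[\![\mathtt{rec}X.\psi]\!]_\rho$ is the least fixpoint of $F(S)=[\![\psi]\!]_{\rho[X\mapsto S]}$. Its $t$-th *approximant* is $[\![\mathtt{rec}^tX.\psi]\!]_\rho=F^t(\emptyset)$.

Since $F$ need not be monotone, the existence of the fixpoint requires an argument. Lemma 2 supplies it for all guarded formulas.

## 4. Expressiveness over Temporal Graphs

### 4.1. Lower Bound for recTGNNs

By a *subformula* of $\varphi$ we mean a position in its syntax tree, so different occurrences count separately. The *delay* of a subformula is the number of $\mathtt{Y}$ operators strictly above it. List the subformulas as $\alpha_1,\dots,\alpha_m$ **by increasing delay, and within equal delay by increasing size**, breaking further ties arbitrarily. Then:

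- **(a)** An inequality or a formula $\mathtt{rec}X.\psi$ comes *after* its arguments, since these have the same delay and are smaller.
- **(b)** If $\varphi$ is guarded, each bound occurrence of a variable comes *after* its binder, since it has larger delay.
- **(c)** $\mathtt{Y}\psi$ comes *before* $\psi$, since it has smaller delay.

For example, $\varphi=\mathtt{rec}X.(c\vee\mathtt{Y}\Diamond X)$ yields the list

$$c,\qquad \mathtt{Y}\Diamond X,\qquad c\vee\mathtt{Y}\Diamond X,\qquad \varphi,\qquad X,\qquad \Diamond X.$$

If truth values are overwritten from left to right in every time step, then $X$ finds today's value of $\varphi$, while $\mathtt{Y}\Diamond X$ still finds yesterday's value of $\Diamond X$.

**Lemma 1 (Evaluation).** *Let $\varphi$ be a closed guarded formula all of whose fixpoints exist. There is a recTGNN $T_\varphi$ such that $\mathrm{out}(\boldsymbol{z}_v(t))=[\![\varphi]\!](v,t)$ for all temporal graphs, nodes $v$ and times $t$.*

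*Proof.* Going through the binders from the root downwards, put $\rho(X):=[\![\mathtt{rec}X.\psi]\!]_\rho$. The right-hand side only depends on variables that have been assigned already. We evaluate all subformulas under this $\rho$ and omit the subscript. As $\rho(X)$ is a fixpoint,

$$[\![X]\!]=[\![\mathtt{rec}X.\psi]\!]=[\![\psi]\!].\tag{2}$$

*Construction.* The label of a node consists of its colours and one register $x_\alpha$ for each subformula $\alpha$. The MPNN has $m$ layers. Layer $i$ overwrites the register of $\alpha=\alpha_i$ as follows:

$$x_\alpha(v):=\begin{cases}
\text{the entry for } c \text{ in the label of } v & \text{if }\alpha=c,\\[2pt]
x_{\mathtt{rec}X.\psi}(v) & \text{if }\alpha=X\text{ with binder }\mathtt{rec}X.\psi,\\[2pt]
x_\psi(v) & \text{if }\alpha=\mathtt{rec}X.\psi\text{ or }\alpha=\mathtt{Y}\psi,\\[2pt]
\sigma\Big(d+1-\sum_j a_j\,x_{\varphi_j}(v)-\sum_l b_l\sum_{u\in N_t(v)}x_{\psi_l}(u)\Big) & \text{if }\alpha\text{ is an inequality.}
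\end{cases}\tag{3}$$

All other entries are copied, except that the last layer drops the colours. Since $\sigma$ maps integers to $\{0,1\}$ and fixes $0$ and $1$, all entries remain Boolean and every layer has the form (1). The function $\mathrm{out}$ returns $x_\varphi$.

*Invariant.* After $i$ layers of time step $t$, where $0\le i\le m$, every node $v$ satisfies

$$x_{\alpha_j}(v)=\begin{cases}[\![\alpha_j]\!](v,t)&\text{if }j\le i,\\ [\![\alpha_j]\!](v,t-1)&\text{if }j>i.\end{cases}$$

This holds for $(t,i)=(1,0)$ because all registers start at $0$. The claim for $(t+1,0)$ is the same as the claim for $(t,m)$. It remains to check that layer $i$ writes $[\![\alpha]\!](v,t)$ for $\alpha=\alpha_i$, assuming the invariant for $(t,i-1)$.

For a colour this is immediate. If $\alpha=\mathtt{Y}\psi$, then by (c) the register $x_\psi(v)$ still holds $[\![\psi]\!](v,t-1)$, as required. In all other cases, (a) and (b) show that the registers being read hold their values for time $t$. For a variable or a binder, the copied value is therefore correct by (2). For an inequality, the layer writes $\sigma(d+1-s)$, where the integer $s$ is the value of its left-hand side at $(v,t)$. This is $1$ if $s\le d$ and $0$ otherwise.

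The case $i=m$ of the invariant proves the lemma. □

The same network shows that fixpoints exist and that their approximants converge.

**Lemma 2 (Convergence).** *Let $\mathtt{rec}X.\psi$ be guarded. For every temporal graph and every environment $\rho$, the map $F(S)=[\![\psi]\!]_{\rho[X\mapsto S]}$ has exactly one fixpoint. For every $t$, this fixpoint agrees with $F^t(\emptyset)$ at all times $\le t$.*

*Proof.* By induction on formula size, all fixpoints inside $\psi$ exist. Regard the free variables of $\psi$ as additional colours, interpreted by $\rho[X\mapsto S]$. By Lemma 1, the network $T_\psi$ computes $F(S)$ in its register $x_\psi$.

The root $\psi$ has delay $0$, while guardedness gives every occurrence of $X$ a positive delay. So in each time step, $x_\psi$ is written before the colour $X$ is loaded into any register. Hence, if $S$ and $S'$ agree at all times $<t$, then $F(S)$ and $F(S')$ agree at all times $\le t$.

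It follows that $F^t(S)$ and $F^t(S')$ agree at all times $\le t$, for arbitrary $S$ and $S'$. In particular, $F^n$ is constant, say with value $S^*$. Then $F(S^*)=F^n(F(\emptyset))=S^*$, and every fixpoint $S$ satisfies $S=F^n(S)=S^*$. Finally, $F^t(\emptyset)$ agrees with $F^t(S^*)=S^*$ at all times $\le t$. □

**Theorem 1 (recTGNN $\ge\mu\mathrm{TL}_f\times\mathrm{K}^{\#}$).** *For every closed guarded formula $\varphi$, the recTGNN $T_\varphi$ recognises $L(\varphi)=\{(TG,v)\mid (v,n)\in[\![\varphi]\!]\}$. If $\varphi=\mathtt{rec}X.\psi$, then its output at time $t$ encodes the $t$-th approximant: on all temporal graphs and for all $v$ and $t$,*

$$\mathrm{out}(\boldsymbol{z}_v(t))=[\![\mathtt{rec}^tX.\psi]\!](v,t).$$

*Proof.* All fixpoints in $\varphi$ exist by Lemma 2, so Lemma 1 gives $\mathrm{out}(\boldsymbol{z}_v(t))=[\![\varphi]\!](v,t)$. Taking $t=n$ proves the first claim. The second holds because $[\![\mathtt{rec}X.\psi]\!]$ and $[\![\mathtt{rec}^tX.\psi]\!]$ agree at time $t$, again by Lemma 2. □

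Guardedness is also a hypothesis of [2, Theorem 2], and it cannot be dropped. On temporal graphs of length $1$, the formula $\mathtt{rec}X.(c\vee\Diamond X)$ says that a node of colour $c$ is reachable. A recTGNN with $L$ layers, evaluated at one end of a path with $L+2$ nodes, cannot see the colour of the other end. In particular, the guarded transformation mentioned in [2, Section 3] cannot apply to this formula.

### 4.2. Lower Bound for GSSMs

The construction in this subsection is that of [2, Theorem 1] and [9], written out with explicit constants.

A *diagonal-gated GSSM layer* turns inputs $\boldsymbol{x}_v(t)$ into outputs $f(\boldsymbol{h}_v(t),\boldsymbol{x}_v(t))$, where $f$ is an FNN, $\boldsymbol{h}_v(0)=\boldsymbol{0}$ and

$$\boldsymbol{h}_v(t)=A(\boldsymbol{x}_v(t))\,\boldsymbol{h}_v(t-1)+B\cdot M(V,E_t,[u\mapsto\boldsymbol{x}_u(t)],v).$$

Here $M$ is an MPNN, the gate $A(\boldsymbol{x})$ is diagonal, and arithmetic is over the reals. A GSSM is a stack of such layers between an input and an output FNN.

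The logic $\mathrm{pLTL}_f\times\mathrm{K}^{\#}$ has the operators $\mathtt{S}$ and $\mathtt{P}$ in place of variables and $\mathtt{rec}$. The formula $\chi\,\mathtt{S}\,\psi$ holds at $(v,t)$ if there is a *witness* $s\le t$ such that $\psi$ holds at $(v,s)$ and $\chi$ holds at $(v,s+1),\dots,(v,t)$. For $\mathtt{P}\psi$, the condition on $\chi$ is omitted. We now count $\hat{\mathtt{Y}}$ as a single operator.

**Theorem 2 (GSSM $\ge\mathrm{pLTL}_f\times\mathrm{K}^{\#}$).** *Every $\mathrm{pLTL}_f\times\mathrm{K}^{\#}$ formula $\varphi$ of nesting depth $r$ is evaluated correctly, at all nodes and times, by a diagonal-gated GSSM with $r$ layers.*

*Proof.* Again we use one register per subformula. The input FNN fills in the colours and sets all other registers to $0$. The output FNN returns $x_\varphi$. Layer $i$ computes each subformula $\alpha$ of nesting depth $i$ from a scalar recurrence $h(t)=g(t)\,h(t-1)+p(t)$, as given in Table 1. Every other register is preserved by $g=0$, $p=x_\alpha$ and output $\sigma(h)$. The increments $p$ are computed by one layer of the form (1), and $B$ is the identity.

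**Table 1.** The recurrence for each operator.

| $\alpha$ | Gate $g$ | Increment $p$ | Output |
|---|---|---|---|
| inequality | $0$ | last line of (3) | $\sigma(h)$ |
| $\chi\,\mathtt{S}\,\psi$ | $x_\chi$ | $x_\psi$ | $\sigma(h)$ |
| $\mathtt{P}\psi$ | $1$ | $x_\psi$ | $\sigma(h)$ |
| $\mathtt{Y}\psi$ | $1/3$ | $x_\psi$ | $\sigma(6(h-p)-1)$ |
| $\hat{\mathtt{Y}}\psi$ | $1/3$ | $1-x_\psi$ | $1-\sigma(6(h-p)-1)$ |

By induction on $i$, the arguments of $\alpha$ are already correct. This settles inequalities. For $\mathtt{S}$ and $\mathtt{P}$, the value $h(t)$ is the number of witnesses. In the last two rows we have $0\le h<3/2$ throughout. Hence $6(h(t)-p(t))=2h(t-1)$ is at least $2$ if $t>1$ and $p(t-1)=1$, and below $1$ otherwise. This gives the required outputs. □

## 5. The Structural Differences

Table 2 sets the two proofs of Theorem 1 next to each other.

**Table 2.** Steps of the original proof and their replacements.

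| Task | Proof in [2] | Section 4.1 |
|---|---|---|
| Nested fixpoints | vectorial systems, Bekić Lemma | a variable copies its binder |
| Nested $\mathtt{Y}$ | single-$\mathtt{Y}$ normal form, then simple form | no rewriting |
| Previous values | separate read and write halves | $\mathtt{Y}\psi$ is updated before $\psi$ |
| Evaluation | partition of subformulas, two phases | one sorted list |
| Correctness | nested induction with two approximant environments | one loop invariant, one environment |
| Convergence | separate argument on the normal form | the root is updated before $X$ is read |

The order also saves work compared with an adaptation of the monitor in [6]. That monitor requires *every* recursive predicate to be guarded in *every* definition. Nested binders can violate this: in $\mathtt{rec}X.\mathtt{Y}\,\mathtt{rec}Z.(c\vee\Diamond X\vee\mathtt{Y}Z)$, the variable $X$ is unguarded in the definition of $Z$. The monitor further uses a well-foundedness lemma, two arrays and a separate initialisation pass, and its inductive semantics would still have to be related to fixpoints and approximants. In our proof, observations (a)–(c) do this work.

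The network $T_\varphi$ has $m$ layers and carries $m$ bits per node from one time step to the next, where $m$ is linear in the size of $\varphi$. It spends one layer per subformula, so it may be deeper than the network of [2], which groups the subformulas of the normal form by nesting depth.

## 6. Conclusion

The lower bound $\mu\mathrm{TL}_f\times\mathrm{K}^{\#}$ for recTGNNs needs no normal forms. Guardedness says exactly that every bound variable has larger delay than its binder. Sorting by delay therefore turns a formula into a list of in-place assignments, and each assignment is one message-passing layer.

## Declaration on Generative AI

This paper, including its proofs, was written by an AI system.
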